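\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\Ag}{\mathcal{I}}
\newcommand{\Nb}{\bar{\mathcal{N}}}
\newcommand{\Tol}{\mathcal{T}}
\newcommand{\Alw}{\mathsf{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inv}{\mathrm{inv}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE \bf Coalition Size versus Missed Tasks in Temporal Logic Control\\ of Stable Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting a network into coalitions makes synthesis for signal temporal logic (STL) cheaper but more conservative.
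This paper quantifies that exchange for stable linear networks.
Each agent has convex invariance constraints, an arbitrary STL task in each of several sufficiently separated time slots, and a rule saying which of its tasks, though never all, it may miss.
The governing quantity is a width of the coupling graph, measured at a radius of order $1/\eps$, where $\eps$ is the accepted loss of robustness.
We first show that coalitions no larger than this width, with the partition changing between slots, come within $\eps$ of the margin of any centralized controller, apart from tolerated misses.
We then prove two worst-case converses on every graph of bounded degree, for agents whose input dimension may grow with the network.
In any deterministic distributed method, some agent must consult a number of agents proportional to the width, and any centralized algorithm must solve gap satisfiability problems of comparable size.
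On a $d$-dimensional lattice of $N$ agents that may each miss $m\le d$ of a fixed number of tasks, consulting $\Theta(\eps^{-m}N^{1-m/d})$ agents is necessary and sufficient for small $\eps\ge N^{-1/d}$.
For fixed small $\eps$ and $m<d$, the randomized gap exponential time hypothesis rules out running time $2^{o(N^{1-m/d})}$.
\end{abstract}

\section{INTRODUCTION}

Signal temporal logic (STL) \cite{Maler} expresses both constraints that must hold throughout an operation and tasks that can be carried out in several ways.
The choice among these ways makes synthesis a mixed-integer problem \cite{Belta}, and in a network the choices of different agents interact through the dynamics.
A standard response is to group the agents into coalitions \cite{Fele} that plan separately, with assume-guarantee contracts at their interfaces \cite{Ghasemi,Liu}.

Kanno, Hoshino, and Hatanaka \cite{Kanno} proposed to use the partition itself to balance computation against conservatism.
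They characterized when their contracts are correct under every partition, showed by simulation that a well-chosen partition can succeed at a fraction of the centralized cost, and named adaptive coalition formation as a next step.
Their theorems say that success of all coalitions implies success of the network.
They leave open the trade-off itself.
If a centralized controller exists, how large must the coalitions be, and what must be given up?
Could a method that does not use partitions do much better?

The quantitative results that we know of concern convex problems.
Shin et al.\ \cite{Shin} bound the loss of distributed linear-quadratic control in terms of the communication radius.
Van Dijk et al.\ \cite{vanDijk} switch partitions online in tube-based predictive control and bound the difference in quadratic cost from the centralized controller.
Kuhn et al.\ \cite{Kuhn} and Flor\'een et al.\ \cite{Floreen} approximate linear programs by averaging overlapping local solutions.
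These arguments do not cover STL, since the average of two ways of performing a task need not perform it.
Distributed methods for recurring STL tasks \cite{Vlahakis} establish recursive feasibility, but to our knowledge no method for general tasks is guaranteed to succeed with small coalitions whenever a centralized controller does.

We show that no such method exists if every task must be kept, even when a constant loss of robustness is accepted.
The picture changes if conservatism is measured by the tasks that an agent misses, as in weakly hard real-time systems \cite{Bernat}.
Averaging can then be confined to the borders between coalitions, where it preserves the convex constraints, and the borders can be moved so that no agent stays on one for long.
Moving the borders is akin to the shifting technique of approximation algorithms \cite{Baker}.
Here all the shifts are executed along one trajectory, and the guarantee holds for each agent.

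In this paper, we carry this out for stable linear networks with convex invariance constraints and arbitrary STL tasks placed in separated time slots.
The results are stated through a \emph{width} $K_R$ that depends only on the graph, the tolerated misses, and a radius $R$.
First, we bound the robustness lost by blending the plans of arbitrary partitions (Theorem~\ref{thm:blend}), and deduce that coalitions of size $K_R$, with $R$ of order $1/\eps$, lose at most $\eps$ (Theorem~\ref{thm:upper}).
Next, we show that the width at a radius close to $1/(2\eps)$ bounds from below the information used by any deterministic distributed method (Theorem~\ref{thm:info}).
Then, by a reduction from gap satisfiability, we show that it also governs the running time of centralized algorithms (Theorem~\ref{thm:time}).
Both converses are worst-case statements in which the input dimension, or else the slot length, grows with the network.
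Finally, we evaluate the width.
On a $d$-dimensional lattice, each of the first $d$ tolerated misses divides it by a factor of order $\eps N^{1/d}$.
At bounded degree, one miss per agent on rings and trees, and two on planar networks, permit coalitions of size independent of $N$.

\section{PRELIMINARIES}

\subsection{Agents, Coalitions, and Partitions}

The agents $\Ag:=\{1,\dots,N\}$ are the vertices of a directed graph $G$.
The set $\Nb_i$ consists of $i$ and the agents with an edge to $i$.
Adjacency, connectedness, the distance $\dist$, and the maximum degree $\Delta$ refer to the underlying undirected graph.
For $V\subseteq\Ag$ and an integer $R\ge0$, let
\[
  V^{[R]}:=\{i\in\Ag\mid \dist(i,V)\le R\},
\]
with $\dist(i,\emptyset):=\infty$.
The \emph{components} of a set are those of the subgraph it induces.

As in \cite{Kanno}, a \emph{coalition} is a connected set of agents, and a \emph{partition} divides $\Ag$ into coalitions.
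A member $i$ of a coalition $C$ is \emph{exposed} if $\Nb_i\not\subseteq C$.
Agent $i$ has an input $u_i[t]$ and a state $x_i[t]$, and its behavior is the signal $w_i[t]:=(u_i[t],x_i[t])$, $t=0,\dots,T$.
We write $\|\cdot\|$ for the maximum norm and the matrix norm it induces.

\subsection{Signal Temporal Logic}

STL formulas are built from predicates $p(w_i[t])\ge0$ by Boolean connectives and bounded temporal operators, and $\Alw_{[a,b]}$ denotes ``always''.
The robustness degree $\rho(\varphi,w_i)$ is obtained from the values of the predicates by minima, maxima, and changes of sign, and a positive value implies satisfaction \cite{Donze}.
All predicate functions are taken to be $1$-Lipschitz.

A formula $\psi$ is \emph{supported on} a set $I$ of times if its robustness depends only on the samples in $I$.
In that case
\begin{equation}
  |\rho(\psi,w_i)-\rho(\psi,w_i')|\le\max_{t\in I}\|w_i[t]-w_i'[t]\|.
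  \label{eq:lip}
\end{equation}
An \emph{invariance formula} is a conjunction of formulas $\Alw_{[a,b]}(p\ge0)$ in which every $p$ is concave.

\section{PROBLEM FORMULATION}

The agents obey
\begin{equation}
  x_i[t+1]=\sum_{j\in\Nb_i}\big(A_{ij}x_j[t]+B_{ij}u_j[t]\big)+\xi_i[t]
  \label{eq:dyn}
\end{equation}
from given initial states.
The input $u_i[t]$ must lie in a convex set $U_i$, and the disturbance $\xi_i[t]$ ranges over a nonempty set $\Xi_i$.
A controller maps past disturbances to inputs.
This amounts to state feedback, since \eqref{eq:dyn} can be solved for $\xi_i[t]$.
The input-coupled model of \cite{Kanno} has $A_{ij}=0$ for $j\ne i$ and $\Xi_i=\{0\}$.

\begin{assumption}
\label{as:gain}
The matrices $A:=(A_{ij})$ and $B:=(B_{ij})$ satisfy $\|[B\ A]\|\le\beta$ and $\sum_{t\ge0}\|A^t\|\le\gamma$ for given $\beta,\gamma\ge1$.
\end{assumption}

The coupling through $B$ need not be weak.
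The horizon contains $n$ disjoint intervals $I_1,\dots,I_n\subseteq[1,T]$ in increasing order, called \emph{slots}.
They are \emph{$L$-separated} if $\min I_{l+1}-\max I_l\ge L$ for all $l<n$.
The specification of agent $i$ is a formula over its own behavior,
\begin{equation}
  \varphi_i:=\varphi_i^{\inv}\wedge\psi_{i,1}\wedge\dots\wedge\psi_{i,n},
  \notag
\end{equation}
where $\varphi_i^{\inv}$ is an invariance formula and the \emph{task} $\psi_{i,l}$ is any STL formula supported on $I_l$.

Fix a margin $\bar\rho$.
An instance is \emph{feasible} if some centralized controller achieves $u_i[t]\in U_i$, $\|w_i[t]\|\le1$, and $\rho(\varphi_i,w_i)\ge\bar\rho$ for all $i$, all $t$, and all disturbances.
The bound on $w_i$ fixes the units.
This controller may be nonlinear and may decide online how to perform each task.

\begin{definition}[Tolerance and accuracy]
The \emph{tolerance} of agent $i$ is a nonempty family $\Tol_i$ of nonempty subsets of $\{1,\dots,n\}$, closed under taking supersets.
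It defines the relaxed formula
\[
  \tilde\varphi_i:=\varphi_i^{\inv}\wedge\bigvee_{S\in\Tol_i}\bigwedge_{l\in S}\psi_{i,l}.
\]
A controller is \emph{$\eps$-accurate} if it respects the input constraints and achieves $\rho(\tilde\varphi_i,w_i)\ge\bar\rho-\eps$ for all $i$ and all disturbances.
\end{definition}

For $\eps<\bar\rho$, such a controller enforces $\bigwedge_i\tilde\varphi_i$.
An agent may, for example, tolerate no miss, any two misses, or one miss in every ten consecutive slots.
Throughout, $m$ is the largest number of consecutive slots that some agent may miss, so that $m<n$.

The graph, the slots, the tolerances, and $\beta,\gamma,\bar\rho,\eps$ are \emph{public}.
The matrices in \eqref{eq:dyn}, $U_i$, $\Xi_i$, $x_i[0]$, $\varphi_i$, and the past values of $\xi_i$ are the \emph{private data} of agent $i$.

\begin{definition}[Local scheme]
\label{def:local}
A synthesis scheme is \emph{$k$-local} if, on every instance, each agent obtains its whole input sequence by a deterministic procedure that uses the public data and consults the private data of at most $k$ agents, itself included.
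The agents consulted may be chosen adaptively, and computation is unlimited.
The scheme is $\eps$-accurate if it yields an $\eps$-accurate controller on every feasible instance that satisfies Assumption~\ref{as:gain}.
\end{definition}

Data that reach an agent indirectly, through messages or through the plant, count toward $k$.

\begin{problem}
\label{prob:upper}
Given the public data, construct an $\eps$-accurate scheme that solves synthesis problems only for small coalitions.
\end{problem}

\begin{problem}
\label{prob:lower}
Bound from below the information and the computation that any $\eps$-accurate method requires.
\end{problem}

Section~\ref{sec:upper} is devoted to Problem~\ref{prob:upper} and Section~\ref{sec:lower} to Problem~\ref{prob:lower}.
Both answers involve the following quantity.

\begin{definition}[Width]
A \emph{schedule} is a sequence of sets $V_1,\dots,V_n\subseteq\Ag$ with $\{l\mid i\in V_l\}\in\Tol_i$ for every $i$.
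The \emph{width} at radius $R$ is
\[
  K_R:=\min_{\text{schedules}}\ \max_{l}\ \max_{H}\ |H|,
\]
where $H$ ranges over the components of $V_l^{[R]}$.
\end{definition}

The set $V_l$ lists the agents served in slot $l$.
By the definition of $m$, any $m+1$ consecutive sets of a schedule cover $\Ag$.

\section{DECOMPOSITION UNDER CHANGING PARTITIONS}
\label{sec:upper}

In \cite{Kanno}, a coalition protects its exposed members against every admitted behavior of the outside, which can be impossible however large the coalition is.
We instead release it from all obligations toward those members.

\begin{definition}[Plan of a coalition]
\label{def:plan}
A \emph{plan} of $C$ assigns to the disturbances of its members signals $w_i^C$, $i\in C$, whose values at time $t$ depend only on disturbances before $t$.
For all disturbances, $\|w_i^C[t]\|\le1$ must hold for every $i\in C$.
Every member $i$ that is not exposed must also satisfy $x_i^C[0]=x_i[0]$, equation \eqref{eq:dyn} in the signals $w^C$, $u_i^C[t]\in U_i$, and $\rho(\varphi_i,w_i^C)\ge\bar\rho$.
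\end{definition}

A plan involves only the data of $C$ and assumes nothing about other coalitions, so no circular reasoning arises.
Without disturbances, and with affine predicates and polyhedral $U_i$, it is found by the usual mixed-integer program \cite{Belta} for $|C|$ agents.

\begin{lemma}
\label{lem:plan}
In a feasible instance, every coalition has a plan.
\end{lemma}
\begin{proof}
Fix an arbitrary admissible disturbance sequence for each agent outside $C$.
Apply the centralized controller to these sequences together with the disturbances of $C$, and keep the behaviors of the members.
\end{proof}

Let $P_1,\dots,P_n$ be partitions whose coalitions all have plans, and let $w_i^l$ be the signal that agent $i$ receives from its coalition in $P_l$.
All plans run from time $0$ as internal models driven by the actual disturbances.
A \emph{weighting} consists of probability vectors $\theta_i[t]=(\theta_i^1[t],\dots,\theta_i^n[t])$ such that $\theta_i^l[t]=0$ whenever $i$ is exposed in its coalition of $P_l$.
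The agents apply
\begin{equation}
  u_i[t]:=\sum_{l=1}^n\theta_i^l[t]\,u_i^l[t].
  \label{eq:blend}
\end{equation}

\begin{theorem}
\label{thm:blend}
Let Assumption~\ref{as:gain} hold, and let the weighting satisfy
\[
  \|\theta_i[t+1]-\theta_j[t]\|_1\le\eta\qquad\forall i\in\Ag,\ j\in\Nb_i,\ t<T.
\]
Then, for all disturbances, \eqref{eq:blend} gives $u_i[t]\in U_i$ and $\rho(\varphi_i^{\inv},w_i)\ge\bar\rho-\beta\gamma\eta$ for every $i$.
If $\theta_i^l[t]=1$ for all $t\in I_l$, then also $\rho(\psi_{i,l},w_i)\ge\bar\rho-\beta\gamma\eta$.
\end{theorem}
\begin{proof}
Only plans in which $i$ is not exposed contribute to \eqref{eq:blend}, so $u_i[t]\in U_i$ by convexity.
Put $\bar w_i[t]:=\sum_l\theta_i^l[t]w_i^l[t]=(u_i[t],\bar x_i[t])$ and $F_{ij}:=[B_{ij}\ A_{ij}]$.
Then $\bar x[0]=x[0]$.
Whenever $\theta_i^l[t+1]>0$, all of $\Nb_i$ lies in one coalition of $P_l$, and the signals $w^l$ satisfy \eqref{eq:dyn} at agent $i$.
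Averaging these equations gives
\begin{align*}
  \bar x_i[t+1]&=\sum_{j\in\Nb_i}F_{ij}\bar w_j[t]+\xi_i[t]+r_i[t],\\
  r_i[t]&:=\sum_{j\in\Nb_i}F_{ij}\sum_l\big(\theta_i^l[t+1]-\theta_j^l[t]\big)w_j^l[t].
\end{align*}
Each inner sum has norm at most $\eta$, so $\|r[t]\|\le\beta\eta$.
The error $e:=\bar x-x$ obeys $e[t+1]=Ae[t]+r[t]$ with $e[0]=0$.
Hence
\begin{equation}
  \|w_i[t]-\bar w_i[t]\|\le\beta\gamma\eta\qquad\forall i,t.
  \label{eq:tube}
\end{equation}

Let $\Alw_{[a,b]}(p\ge0)$ be a conjunct of $\varphi_i^{\inv}$ and let $t\in[a,b]$.
We have $p(w_i^l[t])\ge\bar\rho$ whenever $\theta_i^l[t]>0$.
Concavity gives $p(\bar w_i[t])\ge\bar\rho$, and \eqref{eq:tube} gives $p(w_i[t])\ge\bar\rho-\beta\gamma\eta$.
If $\theta_i^l=1$ on $I_l$, then $\bar w_i=w_i^l$ on $I_l$ and $\rho(\psi_{i,l},w_i^l)\ge\bar\rho$.
The last claim now follows from \eqref{eq:lip} and \eqref{eq:tube}.
\end{proof}

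The proof treats one trajectory at a time, so the weights may also be chosen online.
The next theorem chooses them in advance.

\begin{theorem}
\label{thm:upper}
Let $L\ge2(m+1)\beta\gamma/\eps$ be an integer, and let the slots be $L$-separated.
There are partitions $P_1,\dots,P_n$ into coalitions of at most $K_L$ agents and a weighting, all determined by the public data, for which \eqref{eq:blend} is $\eps$-accurate on every feasible instance satisfying Assumption~\ref{as:gain}.
In particular, an $\eps$-accurate $nK_L$-local scheme exists.
\end{theorem}
\begin{proof}
Take a schedule attaining $K_L$.
Let $P_l$ consist of the components of $V_l^{[L]}$ and of singletons for the other agents.
Plans exist by Lemma~\ref{lem:plan}.
For $W\subseteq\Ag$, put
\[
  \chi_i(W):=\max\{0,\,1-\dist(i,W)/L\}.
\]

Fix a slot $l$.
Choose $m+1$ consecutive slots that include $l$, and list them as $l_0,\dots,l_m$ with $l_0=l$.
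Let $W_c:=V_{l_0}\cup\dots\cup V_{l_c}$ and $W_{-1}:=\emptyset$, and note that $W_m=\Ag$.
Let $\vartheta_{i,l}\in\mathbb R^n$ have the entry $\chi_i(W_c)-\chi_i(W_{c-1})$ in position $l_c$ for $c=0,\dots,m$, and zeros elsewhere.
The entries are nonnegative and sum to one, and the entry in position $l$ equals one if $i\in V_l$.

Suppose that the entry in position $l_c$ is positive.
Then $\dist(i,W_c)$ is smaller than both $L$ and $\dist(i,W_{c-1})$, so $\dist(i,V_{l_c})\le L-1$.
Thus $\Nb_i\subseteq V_{l_c}^{[L]}$, and $i$ is not exposed in $P_{l_c}$.
Moreover, for adjacent $i$ and $j$, the difference $\chi_i(W_c)-\chi_j(W_c)$ has modulus at most $1/L$ and vanishes for $c=-1$ and $c=m$.
Hence $\|\vartheta_{i,l}-\vartheta_{j,l}\|_1\le2m/L$.

Set $\theta_i[t]:=\vartheta_{i,l}$ for $t\in I_l$.
Interpolate linearly between consecutive slots, and keep $\theta_i$ constant before the first slot and after the last.
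This is a weighting, with $\|\theta_i[t]-\theta_j[t]\|_1\le2m/L$ for adjacent agents and $\|\theta_i[t+1]-\theta_i[t]\|_1\le2/L$.
Theorem~\ref{thm:blend} applies with $\eta=2(m+1)/L$.
It gives robustness at least $\bar\rho-\eps$ for $\varphi_i^{\inv}$ and for every $\psi_{i,l}$ with $i\in V_l$, and therefore for $\tilde\varphi_i$.

If all agents select plans by the same rule, agent $i$ needs only the data of its $n$ coalitions.
\end{proof}

The radius $L$ is independent of $N$, $T$, the dimensions of the agents, and the formulas.
The proof works with any schedule, the coalition size then being that of its largest component.

\section{LOWER BOUNDS FOR ARBITRARY METHODS}
\label{sec:lower}

In this section the graph, the slots, and the tolerances are arbitrary, and $R\ge0$ is an integer with
\begin{equation}
  2(R+1)\eps<1.
  \label{eq:R}
\end{equation}
The formulas below contain no negation, so adding a constant to all predicates shifts their robustness by that constant.
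We may therefore take $\bar\rho=0$.

A \emph{test instance} with $q$ channels has $U_i=[-1,1]^q$, no disturbance, and the state $x_i=(y_{ij})_{j\in\Nb_i}$ with
\[
  y_{ij}[t+1]=u_j[t],\qquad y_{ij}[0]=0.
\]
Thus $A=0$ and $\|B\|=1$, and Assumption~\ref{as:gain} holds.
Write $y_i:=y_{ii}$, let a superscript $v$ select a channel, and let $\pi_{i,v}^{\pm}$ be the predicate $\pm y_i^v-1\ge0$.
The formula $\varphi_i^{\inv}$ contains, for all $j\in\Nb_i$, all $v$, and both signs, the \emph{agreement constraints}
\[
  \Alw_{[1,T]}\big(\pm(y_i^v-y_{ij}^v)/2\ge0\big).
\]
It contains nothing else unless stated.
With $t_l:=\max I_l$, the tasks are
\[
  \psi_{i,l}:=\Alw_{[t_l,t_l]}\Big(f_i\wedge\bigwedge_{v=1}^q(\pi_{i,v}^+\vee\pi_{i,v}^-)\Big).
\]
Here $f_i$ is a conjunction of disjunctions of the predicates $\pi_{i,v}^\pm$, which we also read as a condition on a sign vector $\sigma\in\{-1,1\}^q$.
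If $\sigma$ satisfies every $f_i$, the constant inputs $u_i=\sigma$ meet the agreement constraints and the tasks with nonnegative robustness.
Test instances are input-coupled and have affine predicates, as in \cite{Kanno}.

The following lemma shows that any successful input, however it was computed, makes a large set of agents take one common decision.

\begin{lemma}
\label{lem:rigid}
Let an input be $\eps$-accurate for a test instance, feasible or not.
There are a slot $l$, a set $V\subseteq\Ag$, a component $H$ of $V^{[R]}$ with $|H|\ge K_R$, and $\sigma\in\{-1,1\}^q$ such that $\sgn y_j[t_l]=\sigma$ for all $j\in H$, and $\sigma$ satisfies $f_i$ for all $i\in H\cap V$.
\end{lemma}
\begin{proof}
The sets $V_l:=\{i\mid\rho(\psi_{i,l},w_i)\ge-\eps\}$ form a schedule.
Hence, for some $V=V_l$, the set $V^{[R]}$ has a component $H$ with $|H|\ge K_R$.

Consider the time $t_l$.
Every edge carries agreement constraints, so $|y_i^v-y_j^v|\le2\eps$ for adjacent $i$ and $j$.
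For $i\in V$, the task gives $|y_i^v|\ge1-\eps$.
Every $j\in H$ therefore satisfies $|y_j^v|\ge1-\eps-2R\eps>\eps$, by \eqref{eq:R}.
Two such numbers of opposite signs differ by more than $2\eps$, so the sign vector takes one value $\sigma$ on $H$.
For $i\in H\cap V$, each disjunction of $f_i$ contains a predicate of value at least $-\eps$, and $\sigma$ satisfies that predicate.
\end{proof}

We first turn this into a bound on information.

\begin{theorem}
\label{thm:info}
Under \eqref{eq:R}, every $\eps$-accurate $k$-local scheme satisfies $k\ge K_R/(\Delta+1)$.
It is enough that the scheme be $\eps$-accurate on the feasible test instances with $N$ channels.
\end{theorem}
\begin{proof}
Put $\kappa:=(\Delta+1)k$.
Since $K_R\le N$, we may assume $\kappa<N$.
Index the channels by the agents, and let
\[
  f_i:=\bigwedge_{S\subseteq\Ag,\ |S|=\kappa+1}\ \bigvee_{v\in S}\pi_{i,v}^-,
\]
which says that at most $\kappa$ channels are positive.
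For $J\subseteq\Ag$, let $E_J$ be the test instance in which each $j\in J$ has the additional invariance constraint $\Alw_{[1,T]}\pi_{j,j}^+$.
If $|J|\le\kappa$, then $E_J$ is feasible, by the sign vector that is positive exactly on $J$.

Run the scheme on the infeasible instance $E_{\Ag}$.
Fix $i$, and let $J$ be the set of agents consulted in this run by the members of $\Nb_i$.
Then $i\in J$ and $|J|\le\kappa$.
The agents in $J$ have the same private data in $E_J$ and in $E_{\Ag}$.
The members of $\Nb_i$ therefore make the same consultations and apply the same inputs in both instances, so $w_i$ and $\tilde\varphi_i$ are the same in both.
Since $E_J$ is feasible, $u_i$ is admissible and $\rho(\tilde\varphi_i,w_i)\ge-\eps$.

As $i$ was arbitrary, the input produced on $E_{\Ag}$ is $\eps$-accurate.
Take $V$, $H$, and $\sigma$ from Lemma~\ref{lem:rigid}.
Since $H$ meets $V$, the vector $\sigma$ has at most $\kappa$ positive entries.
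Every $j\in H$ has $y_j^j[t_l]\ge1-\eps>0$, so $\sigma^j=1$.
Hence $K_R\le|H|\le\kappa$.
\end{proof}

If $G$ is connected and no miss is tolerated, then $K_0=N$.
No scheme that consults fewer than $N/(\Delta+1)$ agents is then $\eps$-accurate for any $\eps<1/2$, whichever contracts or partitions it uses.

Theorem~\ref{thm:info} leaves open whether an algorithm that sees all the data could avoid the cost of large coalitions.
The next theorem addresses this by giving each agent a constant number of clauses of a Boolean formula.

\begin{theorem}
\label{thm:time}
Let \eqref{eq:R} hold and let $0<\delta<1$.
There is an integer $b$, depending only on $\Delta$, $R$, and $\delta$, with the following property.
Let $\Phi$ be a 3-CNF formula in
\begin{equation}
  q\le K_R/(\Delta+1)^R-\log_2(4N)
  \label{eq:q}
\end{equation}
variables.
Form the test instance with $q$ channels in which each $f_i$ consists of $b$ clauses of $\Phi$, all drawn independently and uniformly.

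(i) If $\Phi$ is satisfiable, the instance is feasible, and a plan of any coalition $C$ can be found by trying at most $2^{3b|C|}$ sign vectors.

(ii) With probability at least $3/4$, every $\eps$-accurate input yields a vector $\sgn y_j[t_l]$ that violates less than a fraction $\delta$ of the clauses of $\Phi$.
\end{theorem}
\begin{proof}
A satisfying assignment of $\Phi$ satisfies every $f_i$, which gives feasibility.
The clauses held by $C$ involve at most $3b|C|$ variables.
Search over these, fix the other variables arbitrarily, and let $\sigma$ be a vector that satisfies those clauses.
Setting all inputs of $C$, and all its state blocks after time $0$, equal to $\sigma$ gives a plan.
This proves (i).

For (ii), let $G'$ join distinct agents at distance at most $2R+1$.
Its degrees are at most $D:=(\Delta+1)^{2R+1}$.
Put $s:=\lceil K_R/(\Delta+1)^R\rceil$, and choose $b$ with $D^2(1-\delta)^b\le1/2$.
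A set of $s$ agents that is connected in $G'$ is the vertex set of a walk of length $2(s-1)$ around a spanning tree.
There are thus at most $ND^{2s}$ such sets.

Call $\sigma$ \emph{bad} if it violates at least a fraction $\delta$ of the clauses.
A fixed bad $\sigma$ satisfies $f_i$ for all $i$ in a fixed set of $s$ agents with probability at most $(1-\delta)^{bs}$.
By \eqref{eq:q}, the probability that this happens for some bad $\sigma$ and some set connected in $G'$ is at most
\[
  2^qND^{2s}(1-\delta)^{bs}\le2^{q-s}N\le1/4.
\]

Suppose that it does not happen, and apply Lemma~\ref{lem:rigid} to an $\eps$-accurate input.
Send each agent of $H$ to a nearest agent of $V$.
A shortest path between the two stays in $V^{[R]}$, so the image lies in $H\cap V$.
Each image has at most $(\Delta+1)^R$ preimages, whence $|H\cap V|\ge s$.
The map fixes $H\cap V$ and sends adjacent agents to agents at distance at most $2R+1$, so $H\cap V$ is connected in $G'$.
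It therefore has a subset of exactly $s$ agents that is connected in $G'$.
The vector $\sigma$ of the lemma satisfies all their formulas $f_i$, and so it is not bad.
\end{proof}

Suppose that an algorithm, centralized or not, finds $\eps$-accurate inputs for feasible instances in time $\tau$.
Run it for that time on the instance of Theorem~\ref{thm:time}, and test the $nN$ vectors $\sgn y_j[t_l]$ against $\Phi$.
With one-sided error at most $1/4$ and polynomial overhead, this distinguishes satisfiable formulas from formulas all of whose assignments are bad.
The randomized \emph{gap exponential time hypothesis} (Gap-ETH) \cite{Dinur,Manurangsi} asserts that, for some $\delta>0$ and $c>0$, no randomized algorithm makes this distinction in time $O(2^{cq})$.
In comparison, for separated slots and a given optimal schedule, Theorem~\ref{thm:upper} and part (i) handle the satisfiable case in time $2^{3bK_L}$ times a polynomial.

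The $q$ channels may be replaced by $q$ consecutive time steps in each slot, with the same proofs.
Both lower bounds therefore also hold for scalar inputs if the slots are that long.

\section{THE TRADE-OFF ON SPECIFIC NETWORKS}

\subsection{Rings}

The simulation in \cite{Kanno} succeeds with small coalitions by placing their borders at agents with loose formulas.
The width gives a worst-case counterpart of this rule, together with a converse.
On a ring, let each agent be \emph{strict}, tolerating no miss, or \emph{loose}, tolerating any one miss.

If consecutive strict agents are at most $2R+1$ apart all around the ring, every $V_l^{[R]}$ is the whole ring, and $K_R=N$.
Suppose instead that every arc of $s\le N$ agents contains a run of $n(2R+1)$ consecutive loose agents.
Cut the ring into arcs of $s$ to $2s$ agents, and split one such run in each arc into $n$ equal blocks.
Let $V_l$ omit the $l$th block of each of these runs.
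The middle agents of those blocks lie outside $V_l^{[R]}$, so $K_R\le4s$.

\subsection{Lattices}

From here on, every agent may miss any $m$ of its $n$ tasks, and no more.
Let the underlying graph be the lattice $\{1,\dots,M\}^d$, so that $N=M^d$ and $\Delta\le2d$.
We use the following theorem of Karasev \cite[Thm.~1.2]{Karasev}, obtained independently by Matdinov \cite{Matdinov}.
Let $m<d$, cut a $d$-dimensional cube into $a^d$ equal cubes, and color them with $m+1$ colors.
Then some set of at least $c_{d,m}a^{d-m}$ cubes of one color is connected, where $c_{d,m}>0$ and two cubes are adjacent if their closures meet.
For $m=d$ the statement is trivial.

\begin{corollary}
\label{cor:lattice}
Fix $d$, $n$, $\beta$, $\gamma$, and $m\le\min\{d,n-1\}$.
Let $1/M\le\eps<1/(2d+2)$, and let the slots be $L$-separated with $L:=\lceil2(m+1)\beta\gamma/\eps\rceil$.

(i) The least $k$ for which an $\eps$-accurate $k$-local scheme exists is
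\[
  \Theta\big(\eps^{-m}N^{1-m/d}\big),
\]
and the scheme of Theorem~\ref{thm:upper} attains this order.

(ii) Let $m<d$, fix $\eps$, the slots, and $T$, and assume randomized Gap-ETH.
No randomized algorithm finds $\eps$-accurate inputs for all feasible test instances of Theorem~\ref{thm:time} in time $2^{o(N^{1-m/d})}$.
The scheme of Theorem~\ref{thm:upper} does so in time $2^{O(N^{1-m/d})}$.
\end{corollary}
\begin{proof}
We first estimate the width.
Let $V_l$ be the set of points $z$ with $\lceil z_a/(2L+1)\rceil\not\equiv l\pmod n$ for all $a=1,\dots,m$.
Each of these $m$ coordinates excludes $z$ from one set, so this is a schedule.
The set $V_l^{[L]}$ avoids the middle hyperplane of each omitted slab, and these hyperplanes recur with period $n(2L+1)$.
Hence
\begin{equation}
  K_L\le\big(n(2L+1)\big)^mM^{d-m}.
  \label{eq:Kupper}
\end{equation}

Let $R$ be the largest integer satisfying \eqref{eq:R}.
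Then $d\le R\le M$ and $R\ge1/(6\eps)$.
Put $g:=\lfloor R/d\rfloor\ge R/(2d)$, and tile a corner of the lattice by $\lfloor M/g\rfloor^d$ cubes of side $g$.
In any schedule, $V_1,\dots,V_{m+1}$ cover $\Ag$.
Color each cube by an index $l\le m+1$ such that $V_l$ contains its least corner.
A cube of color $l$ lies in $V_l^{[R]}$.
Adjacent cubes have least corners at distance at most $dg\le R$, so a connected set of cubes of color $l$ lies in one component of $V_l^{[R]}$.
The coloring theorem gives
\begin{equation}
  K_R\ge c_{d,m}\lfloor M/g\rfloor^{d-m}g^d=\Omega\big(\eps^{-m}M^{d-m}\big).
  \label{eq:Klower}
\end{equation}
Part (i) follows from \eqref{eq:Kupper}, \eqref{eq:Klower}, and Theorems~\ref{thm:upper} and~\ref{thm:info}.

For (ii), take $\delta$ from Gap-ETH.
By \eqref{eq:Klower}, for every $q$ one can choose $M$ with $M^{d-m}=O(q)$ so that \eqref{eq:q} holds.
An algorithm with running time $2^{o(M^{d-m})}$ would thus solve the gap problem in time $2^{o(q)}$.
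Conversely, in a feasible test instance on a connected graph, one sign vector satisfies every $f_i$.
The search in Theorem~\ref{thm:time}(i) then finds all plans, and \eqref{eq:Kupper} bounds its running time.
\end{proof}

On a planar lattice, tolerating zero, one, and two misses thus calls for sizes of order $N$, $\sqrt N/\eps$, and $1/\eps^2$.
The need for unbounded coalitions when $m<d$ does not rely on high-dimensional agents.

\begin{proposition}
On the lattice with $m<d$ and $\eps<1/(2d+2)$, let a $k$-local scheme be $\eps$-accurate on the feasible instances with scalar inputs, at most $2d+1$ states per agent, and tasks that each concern one instant.
Then $k\ge(M-1)/(4d+2)$.
\end{proposition}
\begin{proof}
Take the test instance with one channel and empty $f_i$.
For $l\le m+1$, add invariance constraints at time $t_l$ that require $y_z\ge1$ on the face $z_l=1$ and $y_z\le-1$ on the face $z_l=M$.

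Suppose that $k<(M-1)/(4d+2)$, run the scheme, and fix $i$.
The members of $\Nb_i$ consult fewer than $(M-1)/2$ agents.
For each $l\le m+1$, there is thus an $a_l<M$ such that no consulted agent has $z_l\in\{a_l,a_l+1\}$.
Delete the agreement constraints of the agents on these hyperplanes.
The new instance is feasible: at time $t_l-1$ apply $1$ where $z_l\le a_l$ and $-1$ elsewhere, and apply $1$ at all other times.
As in the proof of Theorem~\ref{thm:info}, the input produced on the original instance is therefore $\eps$-accurate.

The sets $V_1,\dots,V_{m+1}$ from the proof of Lemma~\ref{lem:rigid} cover a slice of the lattice spanned by the first $m+1$ directions.
By the Hex theorem \cite{Gale}, some $V_l$ contains a sequence of points that leads from $z_l=1$ to $z_l=M$ and changes each coordinate by at most one per step.
This sequence lies in one component of $V_l^{[d]}$.
The proof of Lemma~\ref{lem:rigid} with $R=d$ shows that $\sgn y_z[t_l]$ is constant on that component, contrary to the constraints on the two faces.
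\end{proof}

\subsection{Coalitions of Bounded Size}

A family of graphs has \emph{asymptotic dimension} at most $m$ \cite{Gromov,Bonamy} if, for every $r$, each of its graphs is covered by $m+1$ collections of sets, with diameters bounded uniformly over the family and with distinct sets of one collection more than $r$ apart.
This invariant has been used to bound approximation ratios of distributed graph algorithms \cite{Cuttable}.
At bounded degree, the condition says that for every $R$ there are covers $Q_0,\dots,Q_m$ such that the components of $Q_c^{[R]}$ have uniformly bounded size.
In one direction, take $r=2R+1$ and let $Q_c$ be the union of the $c$th collection.
In the other, intersect $Q_c$ with the components of $Q_c^{[r]}$.

\begin{corollary}
\label{cor:dim}
Fix $m<n$, $\beta$, $\gamma$, and a family of graphs of bounded degree.
The following conditions are equivalent.
(i) For every $\eps>0$ there are $k$ and $L$ such that an $\eps$-accurate $k$-local scheme exists on every graph of the family whenever the slots are $L$-separated.
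(ii) The family has asymptotic dimension at most $m$.
\end{corollary}
\begin{proof}
By Theorems~\ref{thm:upper} and~\ref{thm:info}, (i) holds if and only if $K_R$ is bounded over the family for every $R$.
This implies (ii), since $V_1,\dots,V_{m+1}$ cover $\Ag$.

For the converse we use a form of the Kolmogorov trick from dimension theory \cite{Brodskiy}.
Put $h_l:=l(2R+1)$, and take a cover for which the components of $Q_c^{[h_n]}$ have bounded size.
Let $a_c(i):=\dist(i,Q_c\cup\dots\cup Q_m)$, so that $0=a_0\le\dots\le a_{m+1}=\infty$, and let
\[
  V_l:=\{i\mid |a_c(i)-h_l|>R\ \text{ for }c=1,\dots,m\}.
\]
Each $c$ excludes an agent from at most one set, so this is a schedule.
No $a_c$ takes the value $h_l$ on $V_l^{[R]}$, and finite values of $a_c$ are integers that change by at most one along an edge.
On each component of $V_l^{[R]}$, a single $c$ therefore satisfies $a_c<h_l<a_{c+1}$ throughout.
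That component lies in $Q_c^{[h_n]}$, and its size is bounded.
\end{proof}

The asymptotic dimension is at most one for graphs of bounded treewidth, at most two for graphs that exclude a fixed minor, and infinite for expander families \cite{Bonamy}.
At bounded degree, one miss per agent thus suffices on rings and trees and two suffice on planar networks, for any fixed number of tasks.
On expanders, no fixed number of misses suffices for every $\eps$.

\section{CONCLUSION}

For stable linear networks with convex invariance constraints and STL tasks in separated slots, one width of the coupling graph bounds the cost of decomposition from both sides, at two radii of order $1/\eps$.
Changing the partition between slots achieves the upper bound.
The worst-case lower bounds apply to all deterministic distributed schemes and, under Gap-ETH, to centralized algorithms.
On lattices with a fixed number of tasks, the bounds agree up to constant factors in the coalition size and in the exponent of the running time.

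The results concern large networks, since the radius $L$ is large for slow plants such as the twelve agents of \cite{Kanno}.
We have not addressed how to compute an optimal schedule on a general graph, nor the full trade-off when the dimensions of the agents and the horizon are both fixed.
Nonlinear dynamics would require another way of joining plans.

\end{document}
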